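# The Number of Monte-Carlo Trials in the Simple Iteration for the Stochastic Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple iteration (Weiszfeld's method) for the stochastic Weber problem is studied when each step uses a fresh independent sample of demand points. The inverse-square rule for the sample size, started from a sufficiently large constant, can require order $\varepsilon^{-3}$ trials to reach relative accuracy $\varepsilon$. The main result shows that no predetermined nondecreasing sequence of sample sizes, started above a power of $\ln(1/\varepsilon)$, improves this exponent. For each such sequence a planar Gaussian mixture is constructed on which sampling noise holds the iterates at non-optimal points. A matching dimension-free upper bound is proved when the mean inverse distance to the demand is bounded. It is sharp up to powers of logarithms of the accuracy and of that bound.

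**Key words:** Monte-Carlo method, Weber problem, Weiszfeld iteration, sample size, lower bounds.

## 1. Introduction

The subject of this paper is the location problem

$$F(x)=\int |x-w|\,\mu(dw)\to\min_{x\in R^n},\tag{1}$$

where $n\ge2$ and the demand $\mu$ is a probability measure with a finite mean such that

$$\int |x-w|^{-1}\mu(dw)\le L,\qquad x\in R^n.\tag{2}$$

A Gaussian mixture with covariances at least $\sigma^2I$ satisfies (2) with $L=\sqrt{\pi/2}/\sigma$. Write $F^+=\min F$, and call $x$ *$\varepsilon$-optimal* if $F(x)\le(1+\varepsilon)F^+$.

One approach to (1) is stochastic approximation (see Cardot *et al.*, 2013). For a finite demand set accessed by random draws, it needs only $O(\varepsilon^{-2})$ draws (Cohen *et al.*, 2016).

Another approach, proposed by Sakalauskas (2000), controls the noise through the sample size, which is taken inversely proportional to the squared norm of the last gradient estimate. He proves convergence for a constant step length. In his Section 5 he applies the rule to (1), with the step length of the simple iteration, and reports experiments. That application leaves two questions:

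- how many trials does the method need for a given accuracy?
- can a more economical growth of the samples reduce this number?

We show that the worst-case number is $\varepsilon^{-3}$ up to logarithmic factors. The exponent cannot be lowered by any predetermined nondecreasing sequence of sample sizes with a polylogarithmic minimum.

The simple iteration is due to Weiszfeld (1937), and Katz and Cooper (1974) treated random demand with exact integrals. Kuhn (1973) showed that the iteration can stall by landing on a demand point. The rate bounds of Beck and Sabach (2015) and Pillutla *et al.* (2022) concern exact sums, and have constants inversely proportional to a distance from the demand points or to a smoothing radius.

Sample-size control for gradient steps of prescribed length is analysed by Byrd *et al.* (2012) and Jastrzębski (2026). The latter obtains the optimal order of trials on smooth nonconvex problems for a related lagged rule. These results do not cover a step length computed from the same sample as the gradient, and I know of no earlier complexity bounds for the resampled Weiszfeld iteration.

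Our main construction uses the classical fact that multiplicative noise can stabilize an unstable point (Khasminskii, 2012). Ziyin *et al.* (2022) used it to make stochastic gradient descent converge to local maxima. Here the effect occurs for a convex objective, at non-optimal points, and it must be sustained while the samples grow.

## 2. Monte-Carlo Estimators and Lower Bounds

A *trial* is one independent draw from $\mu$. At iteration $t$ we draw $w^1,\dots,w^{N^t}$ and compute

$$G^t=\frac1{N^t}\sum_l\frac{x^t-w^l}{|x^t-w^l|},\qquad H^t=\frac1{N^t}\sum_l\frac1{|x^t-w^l|}.$$

The Monte-Carlo form of iteration (18) of Sakalauskas (2000) is

$$x^{t+1}=\frac{\sum_l w^l/|x^t-w^l|}{\sum_l 1/|x^t-w^l|}=x^t-\frac{G^t}{H^t}.\tag{3}$$

Let $S=N^0+\dots+N^{t-1}$, where $x^t$ is the first $\varepsilon$-optimal iterate, and let $S=\infty$ if there is none. A lower bound on $S$ applies to every stopping test.

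The variance of one gradient term is $1-|\nabla F|^2$. Hence rule (8) of Sakalauskas (2000), with the constant required in his Theorem 1, implies

$$N^{t+1}\ge \frac{4}{\max(|G^t|^2,\varepsilon^2)}.\tag{4}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\varepsilon$, some mixture of two planar Gaussians and some $x^0$ have the following property. If the sample sizes are chosen from the past and satisfy (4), then*

$$P(S\ge c\,\varepsilon^{-3})\ge 0.9-12/\sqrt{N^0}.$$

This example is elementary, and it suggests that (4) is merely too cautious. For two point masses at $\pm1$, iteration (3) adds the logarithm of the ratio of the two counts to $\ln\frac{1+x}{1-x}$. Errors then average out over the iterations, so much smaller samples would seem to suffice. The main theorem shows that in general they do not.

**Theorem 2.** *Let $\varepsilon$ be sufficiently small and $\lambda=\ln(1/\varepsilon)$. For every deterministic sequence*

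$$\lambda^{64}\le N^0\le N^1\le N^2\le\dots\tag{5}$$

*there are a mixture of at most $\lambda$ isotropic planar Gaussians and a point $x^0$ such that*

$$\ln\big(LF(x^0)\big)\le\lambda^{30},\qquad |\nabla F(x^0)|\le 1/2,\tag{6}$$

*and*

$$P\big(S>\varepsilon^{-3}\lambda^{-77}\big)\ge1-1/\lambda.$$

The mixture is described in Section 4. All proofs are in the Appendix.

## 3. A Stopping Rule and the Matching Upper Bound

If $x^+$ is a minimizer, convexity and the triangle inequality give

$$F(x)-F^+\le|\nabla F(x)|\,|x-x^+|\le|\nabla F(x)|\,\big(F(x)+F^+\big).\tag{7}$$

A small gradient therefore certifies relative accuracy. Fix $\Lambda\ge2$ and put

$$N^t=\left\lceil\frac{\Lambda^2}{\gamma_t^2}\right\rceil,\qquad
\gamma_{t+1}=\begin{cases}\gamma_t,&|G^t|>\gamma_t,\\ \max(|G^t|/2,\ \varepsilon/4),&|G^t|\le\gamma_t.\end{cases}\tag{8}$$

The procedure stops and returns $x^t$ as soon as $|G^t|\le\gamma_t=\varepsilon/4$. This rule satisfies (4).

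**Theorem 3.** *There are absolute constants $\Lambda_0$ and $C$ with the following property. Let (2) hold, $0<\varepsilon\le1/2$, and $\Lambda\ge\max\{\Lambda_0,\ \ln(12LF(x^0)/\varepsilon)\}$. Suppose that either*

- *$\gamma_0=1/8$ and $x^0$ is arbitrary, or*
- *$\gamma_0=\varepsilon/4$, so that the sample size is constant, and $|\nabla F(x^0)|\le1/2$.*

*Then, with probability at least $1-e^{-\Lambda}$, procedure (3), (8) returns an $\varepsilon$-optimal point after at most $C\Lambda^{11}\varepsilon^{-1}$ iterations and $C\Lambda^{13}\varepsilon^{-3}$ trials.*

The example of Theorem 1 also satisfies (6). Taking $\Lambda=2\lambda^{30}$ gives the following consequence.

**Corollary.** *On problems satisfying (2) and (6), the least worst-case number of trials with which (3) reaches an $\varepsilon$-optimal point with probability $1/2$ is $\varepsilon^{-3+o(1)}$. This holds both among sequences (5) and among rules (4) with $N^0\ge10^4$.*

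## 4. A Weber Problem with Nested Traps

We first explain the mechanism informally. Suppose the iterate lies at distance $\zeta$ from a tight cluster of weight $m$, on the side where $F$ decreases with a small slope $\delta$. One step multiplies $\zeta$ by about $1+(\delta+\xi/\sqrt N)/m$, where $\xi$ is standard normal. The mean logarithm of this factor is about

$$\frac{\delta}{m}-\frac1{2Nm^2}.$$

So the non-optimal cluster attracts the iterate when $m^{-2}\ll N\ll(m\delta)^{-1}$. As $N$ grows, the iterate has to be handed over to a lighter cluster. We choose the weights so that each handover happens while the sample size stays at one scale for a long time.

Fix a sequence (5), and retain only those initial iterations whose total cost is at most $\varepsilon^{-3}\lambda^{-77}$. *Stage $k$* consists of the retained iterations with

$$\lambda^{2k+2}\le N^t<\lambda^{2k+4}.$$

Let $\tau_k$ be their number, and let $K$ be the largest integer with $\varepsilon\lambda^K\le\lambda^{-25}$.

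Put $k_0=30$. Given $k_i$, let $k_{i+1}$ be the least $k\in(k_i,K)$ such that

$$\tau_k\ge\lambda^{30+\max(k-k_i,\,20)}.\tag{9}$$

If there is no such $k$, put $k_{i+1}=K$ and $p=i+1$, and stop. For $0\le i\le p$ define

$$m_i=\lambda^{-k_i},\qquad \beta_i=m_i-m_{i+1},\qquad \ell_i=\varepsilon^{100(i+1)},\qquad a_i=-\ell_i,$$

where $m_{p+1}=0$. All components have covariance $\sigma^2I$, with $\sigma=e^{-D}$ and $D=\lambda^{29.5}$:

| centre | weight |
|---|---|
| $(1,0)$ | $1/2+2\varepsilon$ |
| $(-1,0)$ | $1/2-2\varepsilon-m_0$ |
| $(a_i,0)$, $0\le i\le p$ | $\beta_i$ |

The initial point is $x^0=(a_0,0)$. We have $p+3\le\lambda$, $\beta_i\ge m_i/2$ and $m_i\ge\varepsilon\lambda^{25}$. The pulls of the two outer components nearly cancel at $x^0$, and (6) holds.

## 5. Discussion and Conclusions

A version of the inverse-square rule attains the best exponent available to iteration (3) under the growing sequences (5). That exponent is 3. In our examples $F$ is 1-Lipschitz, $F^+\ge1/2$, and the minimizer lies in a fixed disc. Averaged projected stochastic gradient descent therefore solves them with $O(\varepsilon^{-2})$ trials. The simple iteration loses a factor $\varepsilon^{-1+o(1)}$.

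The bounds are asymptotic, and the logarithmic powers have not been optimized. They are consistent with the linear rate in Sakalauskas (2000), which assumes a constant step and strong convexity.

The lower bounds do not cover stratified sampling of known mixture components, or sample-size rules outside (4) and (5). In particular, it remains open whether a non-monotone sequence can attain exponent 2.

## Appendix

The letters $c,C$ denote positive absolute constants that may change from line to line. Three standard estimates will be used.

- The mean of $N$ independent identically distributed (i.i.d.) unit vectors differs from its expectation by more than $a$ with probability at most $2e^{-Na^2/8}$ (Pinelis, 1994).
- An empirical distribution function has uniform error greater than $a$ with probability at most $2e^{-2Na^2}$ (Massart, 1990).
- If each of $Q$ successive events has conditional probability at least $1/2$, then at least $Q/4$ occur, except with probability $e^{-Q/8}$ (Azuma's inequality).

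**Lemma 1.** *If $\xi_1,\xi_2,\dots$ are i.i.d. vectors with $P(|\xi_1-\xi_2|\ge1/2)\ge1/20$, then*

$$P\big(|\xi_1+\dots+\xi_N|\le v\big)\le C(1+v)/\sqrt N,\qquad v>0.$$

*Proof.* We use the characteristic-function method of Esseen (1968). It suffices to take $v\ge1$. Let $f$ be the characteristic function of $\xi_1$. Let $\eta$ have the law of $\xi_1-\xi_2$ conditioned on having norm at least $1/2$, and let $Z$ be an independent standard normal vector. By Jensen's inequality,

$$|f(\theta)|^N\le e^{-N(1-|f(\theta)|^2)/2}\le \mathbf E\,e^{-N(1-\cos\theta\cdot\eta)/40}.$$

The probability in question is therefore at most

$$e^{1/2}\,\mathbf Ee^{-|\sum\xi_l|^2/(2v^2)}\le e^{1/2}\,\mathbf E|f(Z/v)|^N\le e^{1/2}\,\mathbf Ee^{-N(1-\cos(Z\cdot\eta/v))/40}.$$

Given $\eta$, the variable $Z\cdot\eta/v$ is normal with standard deviation at least $1/(2v)$, so its density modulo $2\pi$ is at most $Cv$. Finally, $\int_{-\pi}^{\pi}e^{-N(1-\cos\alpha)/40}d\alpha\le C/\sqrt N$. ∎

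### Proof of Theorem 1

We begin with two observations that also apply to Theorem 2. Consider a mixture with covariances $\sigma^2I$, where $\sigma\le\varepsilon^3$. Suppose it has weight $1/2+2\varepsilon$ at $(1,0)$ and all other centres in $[-1,0]\times\{0\}$. Write $z$ for the first coordinate of $x$.

First, *no point with $z\le1/2$ is $\varepsilon$-optimal*. Replacing the components by their centres changes $F$ by at most $2\sigma$. The resulting function does not increase under projection onto the axis. On the axis it is convex, has slope $-4\varepsilon$ on $[0,1]$, and is at most $1-4\varepsilon$ at $1$. Hence $F^+\le1$, and $F(x)-F^+\ge2\varepsilon-4\sigma>\varepsilon$ when $z\le1/2$.

Second, we may condition each component on the disc of radius $\sigma/\varepsilon$ about its centre. This changes the law of the first $\varepsilon^{-3}$ trials by at most $\varepsilon^{-3}e^{-1/(2\varepsilon^2)}$ in total variation. We use the conditioned law in both lower bounds. All iterates then lie in the convex hull of the discs, and $H^t\ge1/3$.

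Now take weights $1/2\pm2\varepsilon$ at $(\pm1,0)$, with $\sigma=\varepsilon^3$ and $x^0=0$. Let $\theta$ be the first time at which $|z|>1/2$. Before $\theta$, the conditional mean of $G^t$ has norm at most $5\varepsilon$, and its variance is at most $1/N^t$.

Put $v_t=\mathbf E(|G^t|^2;\,t<\theta)$. By (4), $v_{t+1}\le26\varepsilon^2+v_t/4$, so

$$v_t\le36\varepsilon^2+4^{-t}/N^0.$$

Let $T=2\lfloor1/(2000\varepsilon)\rfloor$. A step has length at most $3|G^t|$, and Markov's inequality gives

$$P(\theta\le T)\le6\sum_{t<T}\sqrt{v_t}\le0.036+12/\sqrt{N^0}.$$

For $T/2\le t<T$, rule (4) gives $\mathbf E(1/N^t;\,t<\theta)\le10\varepsilon^2$. Outside a further event of probability $0.05$, on $\{\theta>T\}$ we therefore have $\sum_{T/2\le t<T}1/N^t\le100T\varepsilon^2$. The Cauchy–Schwarz inequality yields $S\ge T/(400\varepsilon^2)$. ∎

### Lemmas for Theorem 2

Consider one retained iteration, of size $N\le\varepsilon^{-3}$, for the mixture of Section 4. Primes mark the next iterate, and bars denote expectations given the past. Let $X$ be the first coordinate of $-G$, so that $z'=z+X/H$. Put

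$$r_0=\sigma\varepsilon^{-10},\qquad d(z)=\sigma+\min_j|z-a_j|.$$

A component whose centre differs from $z$ by at least $r_0/2$ contributes terms $\pm1+O(\varepsilon^9)$ to the average $X$. Thus, for $|z|\le1/2$,

$$2\sum_{a_j\ge z+r_0/2}\beta_j\ \le\ \bar X\ \le\ 5\varepsilon+2\sum_{a_j>z-r_0/2}\beta_j.\tag{1A}$$

A component of weight $\beta$ centred at $(a,0)$ contributes at most $C\beta/(\sigma+|z-a|)$ to $\bar H$. This follows by splitting the integral at $|x-w|=\max(\sigma,|z-a|/2)$ and bounding the Gaussian density on the inner disc.

*Zone $i$* is the set $|z|\le\varepsilon^{-50}\ell_i$. There, the components other than $a_i,\dots,a_p$ contribute only $O(\varepsilon^{100}/\ell_i)$ to $\bar H$. Hence

$$\bar H\le Cm_i/d(z)\quad\text{in zone }i.\tag{2A}$$

Call a sample *regular* if $|G-\bar G|\le\lambda^{0.9}/\sqrt N$ and each component of weight $\beta\ge N^{-1/2}$ supplies at least $N\beta/2$ points. By the Pinelis and Chernoff bounds, a sample is regular with probability at least $1-\varepsilon^{10}$.

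A *trap* of index $j$ is one of the pairs $(a,r)=(0,2\ell_j)$ or $(a,r)=(a_j,r_0)$. We use it only in stages $k\ge k_j$, where $m_j\sqrt N\ge\lambda$. Put $\zeta=z-a$. The *core* is the set $|\zeta|\le r$. A *left run* is a stretch of iterations with $\zeta<-r$, and a *right run* is one with $\zeta>r$.

All of component $j$ lies within $|\zeta|+r$ of $x$. Since $|G|\le1$, a regular sample gives

$$H\ge\frac{m_j}{4(|\zeta|+r)},\qquad |\zeta'|\le\varepsilon^{-1}\max(|\zeta|,r).\tag{3A}$$

**Lemma 2.** *Let a left run for a trap of index $j\in\{i,i+1\}$ begin in zone $i$. As long as the samples are regular, it moves to the right and, except with probability $e^{-D}$, lasts at most $CDm_i/m_j$ iterations.*

*Proof.* By (1A) and regularity, $X\ge m_j/2$. With conditional probability at least $1/2$ we have $H\le2\bar H$, and then (2A) gives $z'-z\ge c(m_j/m_i)\,d(z)$.

Since $d$ is 1-Lipschitz, such a step increases $\int^z dv/d(v)$ by at least $cm_j/m_i$. Over the range of the run this integral is $O(D)$, because the nearest centre is $a_i$ or $a_{i+1}$. Azuma's inequality completes the proof. ∎

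**Lemma 3.** *For a trap of index $j$, let $\zeta>r$ and $|z|\le1/2$, and put $Y=\zeta H$. Suppose that*

$$\mathbf E\big(\zeta/|x-w|\big)^2\le1/\lambda,\qquad \bar X\le m_j/\lambda.\tag{4A}$$

*Then $\bar Y\ge m_j/4$. Moreover, there is an event $B$ of probability at least $1-\varepsilon^{10}$ on which $|\zeta'/\zeta-1|\le1/10$, and*

$$\mathbf E\Big(\sqrt{\zeta'/\zeta}\,;B\Big)\le1+\frac{\bar X}{\bar Y}-\frac{c}{N\bar Y^2}.\tag{5A}$$

*Proof.* Component $j$ gives $\bar Y\ge m_j/4$, and (4A) gives $\bar Y\le1$. Let

$$B=\{|X-\bar X|\le m_j/100,\ \ Y\ge\bar Y/2\}.$$

The first condition fails with probability at most $2e^{-c\lambda^2}$. The second fails with probability at most $e^{-\lambda N\bar Y^2/8}$, by (4A) and the Chernoff argument with $e^{-s}\le1-s+s^2/2$ for $s\ge0$. We have $\zeta'/\zeta=1+X/Y$, and $|X/Y|\le1/10$ on $B$.

Write

$$\frac XY=\frac{\bar X}Y+\frac{X-\bar X}{\bar Y}+\frac{(X-\bar X)(\bar Y-Y)}{Y\bar Y}.$$

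Here $\bar X\ge0$, $\operatorname{Var}X\le1/N$ and $\operatorname{Var}Y\le1/(\lambda N)$. Therefore

$$\mathbf E(X/Y;B)\le\frac{2\bar X}{\bar Y}+\frac{2\varepsilon^{10}}{\bar Y}+\frac{2}{\sqrt\lambda\,N\bar Y^2}=\frac{2\bar X}{\bar Y}+\frac{o(1)}{N\bar Y^2}.$$

The outer components give each term of $X$ variance at least $1/2$. By the Berry–Esseen theorem, $|X|\ge1/(4\sqrt N)$ with probability at least $2/3$. Also $Y\le4\bar Y$ with probability at least $3/4$. Hence $\mathbf E(X^2/Y^2;B)\ge c/(N\bar Y^2)$.

Now apply $\sqrt{1+v}\le1+v/2-v^2/10$, which holds for $|v|\le1/10$. ∎

Suppose that the right side of (5A) is at most $e^{-\kappa_t}$, with deterministic $\kappa_t$, from the start $s$ of a right run until a stopping time. Then $\sqrt{\zeta_t}\exp(\sum_{s\le l<t}\kappa_l)$, set to zero once an event $B$ fails, is a nonnegative supermartingale. By the maximal inequality, outside an event of probability $u^{-1/2}$ and failures of $B$,

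$$\zeta_t\le u\,\zeta_s\exp\Big(-2\sum_{s\le l<t}\kappa_l\Big)\tag{6A}$$

up to and including the stopping time. It therefore suffices to check the hypotheses in the range allowed by (6A). We take $u=\varepsilon^{-10}$ unless stated otherwise.

Over all retained iterations, the following events have total probability $O(\varepsilon^2)$: an irregular sample, a failure of $B$, a failure of Lemma 2, and a failure of (6A) with this $u$. We discard them.

Between visits to the core, the path then consists of at most one left run followed by at most one right run. If right runs enlarge $\zeta$ by at most a factor $\Gamma\ge1$, then (3A) gives

$$|\zeta|\le\begin{cases}\varepsilon^{-1}\Gamma\,|\zeta_{\rm initial}|&\text{before the first visit to the core},\\ \varepsilon^{-2}\Gamma\, r&\text{from that visit on.}\end{cases}\tag{7A}$$

**Lemma 4.** *In any zone, for every $v>0$,*

$$P\big(d(z')\le v\big)\le C\big(\lambda v\sqrt N\,\bar H\big)^{1/2}+C\lambda/\sqrt N.$$

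*Proof.* For each $j$,

$$NH(z'-a_j)=\sum_l\frac{w^l_1-a_j}{|x-w^l|}.$$

The outer components give terms $\pm1+o(1)$, so Lemma 1 applies. There are at most $\lambda$ indices $j$, and $P(H>b\bar H)\le1/b$ for every $b>0$. The probability is thus at most $1/b+C\lambda(1+Nb\bar Hv)/\sqrt N$. Minimize over $b$. ∎

### Proof of Theorem 2

Let $t_0=0$, and let $t_i$ be the middle of stage $k_i$ for $0<i<p$. We prove by induction that

$$|z|\le\varepsilon^{-15}\ell_i\quad\text{at time }t_i.\tag{8A}$$

This holds for $i=0$. Each induction step keeps the path in zone $i$ and has additional failure probability $O(\lambda^{-3})$. For $i=p-1$, we follow the argument only through the stages below $K$.

Write $q=k_{i+1}-k_i$, $m=m_i$ and $m_*=m_{i+1}=m\lambda^{-q}$.

**Case $q\le20$.** Use the trap $(0,2\ell_i)$ until stage $k_{i+1}$ begins, and the trap $(0,2\ell_{i+1})$ during that stage.

On right runs in zone $i$ we have $\bar X\le5\varepsilon$ and $\bar Y\le3m$, and the second moment in (4A) is at most $5m$. So Lemma 3 applies. Moreover,

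$$N\bar X\bar Y\le C\varepsilon\lambda^{K+24}\le C/\lambda,\qquad N\bar Y^2\le9\lambda^{44}.$$

Thus (6A) holds with $\kappa=c\lambda^{-44}$, and (7A) holds with $\Gamma=\varepsilon^{-10}$. This gives $|z|\le\varepsilon^{-26}\ell_i$ until stage $k_{i+1}$ begins, and $|z|\le\varepsilon^{-37}\ell_i$ during it.

By Lemma 2 and (6A), the new core is reached within $CD\lambda^{20}+C\lambda^{45}=o(\lambda^{50})$ iterations of that stage. By (9), this happens before $t_{i+1}$. Now (7A) gives (8A) for $i+1$.

**Case $q\ge21$.** The iterate first falls into component $i$, waits there while the sample size grows, and is then caught by the lighter components.

*Step 1: reaching component $i$.* Use the trap $(a_i,r_0)$. If $i=0$, the path starts in its core. Otherwise we work in the second half of stage $k_i$, where $\lambda\le m\sqrt N\le\lambda^2$.

The lighter components lie well inside $U=\{|z|\le\lambda^{-20}\ell_i\}$. For $\zeta>r_0$, (1A) gives $\bar X\le3m_*$. If also $z\notin U$, the lighter components satisfy $\zeta/|x-w|\le4\lambda^{20}$. Then $\bar Y\le3m$, and the second moment in (4A) is at most $17m\lambda^{19}\le1/\lambda$. Since $N\bar X\bar Y=O(\lambda^{-17})$, estimate (6A) holds outside $U$ with $\kappa=c\lambda^{-4}$.

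An initial left run ends within $CD$ iterations. Suppose the path is in $U$, either initially or after that run. In $U$,

$$\bar H\le C\big(m_*/d(z)+m/\ell_i\big)\le C\lambda^{-20}m/d(z).$$

Since $\sqrt N\ge\lambda^{32}$, Lemma 4 gives

$$P\big(d(z')\le e^{1-s}d(z)\big)\le C\lambda^{-8}e^{-s/2}+C\lambda^{-31}.$$

This probability is zero for $s>D+1$. Integrating over $s\ge0$ shows that $\mathbf E\ln d(z')\ge\ln d(z)+1/2$.

Because $-D\le\ln d\le1$, optional stopping bounds the expected stay in $U$ during this stage by $2(D+1)$. So the path leaves $U$ within $D\lambda^3$ iterations, except with probability $O(\lambda^{-3})$. In the exit step $|X|=o(m)$, so (3A) places the exit point at $\ell_i/2\le\zeta\le2\ell_i$.

It remains to consider a right run that begins outside $U$ with $\zeta\le2\varepsilon^{-16}\ell_i$. Stop it if it enters $U$. Entry is possible only from $\zeta\ge\ell_i/2$, and by (6A) only the first $C\lambda^5$ steps can start there. At such points $\bar H=\bar Y/\zeta\le6m/\ell_i$. Lemma 4 with $v=2\lambda^{-20}\ell_i$ bounds the probability of entry by $C\lambda^{-8}$ per step.

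Thus, except with probability $O(\lambda^{-3})$, the run avoids $U$ and reaches the core within $CD\lambda^4$ iterations. All these times are $o(\lambda^{50})$, so the core is reached during stage $k_i$.

*Step 2: waiting.* Keep the same trap. For $r_0<\zeta\le\ell_i/2$, the right side of (5A) is at most 1 during stage $k_i$. Afterwards it is at most $1+12\lambda^{-q}$.

By the minimality of $k_{i+1}$, the stages strictly between $k_i$ and $k_{i+1}$ contain at most

$$\sum_{l=1}^{q-1}\lambda^{30+\max(l,20)}\le22\lambda^{29+q}$$

iterations. Hence (7A) holds with $\Gamma=\varepsilon^{-10}e^{C\lambda^{29}}$. Since $D=\lambda^{29.5}$ and $\ln(1/\ell_i)=O(\lambda^2)$, we obtain

$$|z-a_i|\le\varepsilon^{-2}\Gamma r_0\le\varepsilon^2\ell_i$$

until stage $k_{i+1}$ begins.

*Step 3: the handover.* In stage $k_{i+1}$ use the trap $(0,2\ell_{i+1})$. The path begins with a left run, which lasts at most $CD\lambda^q=o(\tau_{k_{i+1}})$ iterations.

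To bound the overshoot, apply (3A) for the previous trap. A step from $z\le a_i+r_0$ ends within $\varepsilon\ell_i$ of $a_i$. Every other step of the run has $X\le4m_*$ and $H\ge m/(8\ell_i)$. So the run ends in the new core or at a point with $0<z\le32\ell_*$, where $\ell_*=\ell_i\lambda^{-q}$.

For $2\ell_{i+1}<z\le\lambda^7\ell_*$ we have $\bar X\le5\varepsilon$, the second moment in (4A) is at most $5m$, and

$$\bar Y\le2m_*+2mz/\ell_i+O(\varepsilon^{50})\le3\lambda^7m_*.$$

Thus $N\bar X\bar Y=o(1)$, and we may take $\kappa=c\lambda^{-18}$.

Apply (6A) with $u=\lambda^6$ to the right run that follows the overshoot. Except with probability $\lambda^{-3}$, it stays in this range and reaches the core within $C\lambda^{19}$ iterations. Since $\ell_*\ge\varepsilon^{-99}\ell_{i+1}$, estimate (7A) with $\Gamma=\varepsilon^{-10}$ applies from then on. This proves (8A) for $i+1$.

**The remaining iterations.** With probability $1-O(\lambda^{-2})$, the induction gives $|z|\le\varepsilon^{50}$ through all stages below $K$.

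Each later iteration costs at least $\lambda^{2K+2}$ trials. Since $\varepsilon^{-1}<\lambda^{K+26}$, at most $\lambda^{K-1}$ such iterations were retained. In them $|X-\bar X|\le\lambda^{-K}$ and $H\ge1/3$. By (1A), while $|z|\le1/2$:

- a step to the left has length at most $3\lambda^{-K}$;
- a step to the right from $z\ge0$ has length at most $6\lambda^{-K}$;
- a step from $z<0$ ends below $9m_0$.

Hence $|z|=O(1/\lambda)$ throughout, and no retained iteration produces an $\varepsilon$-optimal point. ∎

### Lemmas for Theorem 3

Now let $\mu$ be any demand satisfying (2). It has no atoms, and $LF\ge1$ by Jensen's inequality. Put

$$g=\nabla F,\qquad \phi(x,s)=\int\min\big(1,\,s/|x-w|\big)\,\mu(dw).$$

Call a sample at $x$ *$a$-accurate* if $|G-g(x)|\le a$ and the empirical distribution function of $|x-w|$ has uniform error at most $a$. This has probability at least $1-4e^{-Na^2/8}$. It implies $\phi(x,s)\le sH+a$ for all $s$.

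**Lemma 5.** *For an $a$-accurate sample, with $s=|x'-x|$,*

$$F(x')\le F(x)-s\big(|G|/2-3a\big),\tag{9A}$$

$$|g(x')-g(x)|\le2\phi(x,s)\le2(|G|+a),\tag{10A}$$

$$|g(x')|^2\le|g(x)|^2+8a\,\phi(x,s).\tag{11A}$$

*Proof.* Assume $s>0$ and put $\Delta=x'-x$. Write $x-w=ru$ and $x'-w=r'u'$ with unit vectors $u,u'$.

We have $r'\le r+u\cdot\Delta+\min(s^2/(2r),2s)$. Integrate, and use $g(x)\cdot\Delta\le-s|G|+as$ and $\phi(x,s/4)\le|G|/4+a$. This gives (9A).

The bound $|u'-u|\le2\min(1,s/r)$ gives (10A).

Put $e=g(x')-g(x)$. Note that $(u'-u)\cdot\Delta=(r+r')|u'-u|^2/2$ and $r+r'\ge\max(r,s)$. By the Cauchy–Schwarz inequality,

$$|e|^2\le(e\cdot\Delta)\int\frac{2\,d\mu}{r+r'}\le2(|G|+a)\frac{e\cdot\Delta}{s}\le-2G\cdot e+2a|e|.$$

Hence $|g(x')|^2-|g(x)|^2\le4a|e|$, which gives (11A). ∎

**Lemma 6.** *Let $\Lambda\ge\Lambda_0$, $0<\gamma\le1/8$ and $LF(x^0)/\gamma\le e^\Lambda$. Use the constant size $N=\lceil\Lambda^2/\gamma^2\rceil$, and put $T=\lceil\Lambda^{11}/\gamma\rceil$. Suppose that $\gamma\ge\Lambda^{-3}$ or $|g(x^0)|\le1/2$. Then, with probability at least $1-e^{-2\Lambda}$, the first $T$ samples are $\gamma/12$-accurate and $|G^t|\le\gamma$ for some $t<T$.*

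*Proof.* Call a time $t\le T$ *active* if all earlier samples are $\gamma/12$-accurate and have $|G|>\gamma$. Put $s_t=|x^{t+1}-x^t|$. For every step before an active time, (9A) gives

$$F(x^t)-F(x^{t+1})\ge\frac{s_t|G^t|}4,\qquad s_t\le\frac{4F(x^0)}\gamma,\qquad H^t\ge\frac{\gamma^2}{4F(x^0)}.\tag{12A}$$

*Step 1: a bound along the path.* We claim that, for every active $t'$,

$$\sum_{t<t'}\phi(x^t,s_t)\le C\Lambda^2.\tag{13A}$$

Fix $w$, and consider the times $t<t'$ with $|G^t|\in(b,2b]$ and $|x^t-w|\in(r,2r]$. By convexity, $F$ decreases by at most $(13b/6)\cdot4r\le9br$ between the first and last of them. By (12A), their steps, apart from the last, have total length at most $36r$. These times therefore contribute at most 37 to $\sum_t\min(1,s_t/|x^t-w|)$.

There are $O(\Lambda)$ dyadic values of $b$, and $O(\Lambda)$ dyadic values of $r$ between $1/(LT)$ and $4TF(x^0)/\gamma$. After integration over $w$, smaller distances contribute at most 1 by (2), and larger distances at most 1 by (12A). This proves (13A).

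If $\gamma<\Lambda^{-3}$, then (11A) and (13A) give $|g(x^t)|^2\le1/2$ at all active times.

*Step 2: a short step usually halves $H$.* Put $\nu=\gamma\Lambda^{-7}$. At an active time write $x=x^t$, and choose $\rho$ with $\phi(x,\rho)=\nu$. Define

$$E_t=\{|G^t|>\gamma,\ \ s_t\le\rho,\ \ H^{t+1}>H^t/2\}.$$

We show that $E_t$ has conditional probability at most $17\Lambda^{-2}$. Let

$$V(w)=\sum_l\frac{w^l-w}{|w^l-x|}=NH^t(x^{t+1}-w).$$

Then $H^{t+1}/H^t=\sum_w1/|V(w)|$, where $w$ runs over the next sample. We split this sum into two parts.

First take $|w-x|>2\rho$. When $|G^t|>\gamma$ and $s_t\le\rho$, such a term is at most $2\rho/(N\gamma|x-w|)$. The sum of these bounds has mean at most $2\nu/\gamma$, so it exceeds $1/4$ with probability at most $8\nu/\gamma$.

Next fix $w$ with $|w-x|\le2\rho$. We claim that

$$N\,\mathbf E\min\big(1,1/|V(w)|\big)\le2\Lambda^5/\gamma.\tag{14A}$$

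If $\gamma\ge\Lambda^{-3}$, this follows from the size of $N$. Otherwise, the unit vectors $u_l=(x-w^l)/|x-w^l|$ satisfy $\mathbf E|u_1-u_2|^2=2(1-|g(x)|^2)\ge1$. Hence $P(|u_1-u_2|\ge3/4)\ge7/64$.

The $l$th term of $V(w)$ is within $1/8$ of $-u_l$ unless $|w^l-x|<16\rho$, an event of probability at most $16\nu$. Lemma 1 therefore applies. Integrating its bound gives $\mathbf E\min(1,1/|V(w)|)\le C\ln N/\sqrt N$, and (14A) follows.

The ball $|w-x|\le2\rho$ has mass at most $2\nu$, and the next sample is independent of $V$. By (14A), its terms sum to more than $1/4$ with probability at most $16\nu\Lambda^5/\gamma$. Adding the two probabilities proves the bound on $E_t$.

*Step 3: counting.* Divide the first $T$ iterations into $Q=\lfloor T/b\rfloor$ full blocks of length $b=\lceil4\Lambda\rceil$. Call a block *good* if $H\le4L$ at its first iteration and no $E_t$ occurs at an active time among its first $b-1$ iterations. By (2) and Step 2, a block is good with conditional probability at least $1/2$. So at least $Q/4$ blocks are good, except with probability $e^{-Q/8}$.

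Suppose that $T$ is active. Then every good block contains a step with $s_t>\rho$. Otherwise its last value of $H$ would be at most $4L\,2^{1-b}$, contrary to (12A). Such a step has $\phi(x^t,s_t)\ge\nu$, so

$$\sum_{t<T}\phi(x^t,s_t)\ge Q\nu/4\ge c\Lambda^3.$$

For large $\Lambda_0$ this contradicts (13A).

Finally, an inaccurate sample occurs with probability at most $4Te^{-\Lambda^2/1152}$. The two failure probabilities sum to at most $e^{-2\Lambda}$. ∎

### Proof of Theorem 3

Divide the procedure into periods of constant $\gamma_t$. Lemma 6 applies to the first period.

If a period with value $\gamma$ ends with an accurate sample, (10A) gives $|g|\le13\gamma/4<1/2$ at the start of the next period. By (7), $F\le3F^+\le3F(x^0)$ there. So Lemma 6 applies again, conditionally on the past.

Each change of $\gamma$, except possibly the last, at least halves it. There are at most $2\Lambda$ periods, so the total failure probability is at most $2\Lambda e^{-2\Lambda}\le e^{-\Lambda}$. Summing $\lceil\Lambda^{11}/\gamma\rceil$ and $\lceil\Lambda^{11}/\gamma\rceil\lceil\Lambda^2/\gamma^2\rceil$ over the periods gives the two stated bounds.

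At termination $|g(x^t)|\le13\varepsilon/48$, and (7) shows that $x^t$ is $\varepsilon$-optimal. ∎
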